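# The Number of Matchings and the Query Complexity of Conjunctive Queries with Negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abo Khamis, Ngo, Olteanu and Suciu showed that a conjunctive query with negated relations of bounded degree can be answered within the width bounds of its positive part. Their overhead is exponential in the degrees. We replace it by a fixed polynomial in the query size and in the number $Z$ of matchings of a multigraph. This multigraph joins two variables by $d$ edges for every negated atom of degree $d$ that contains both. The algorithm is deterministic, and the degrees may grow with the database size $N$. For a fixed query, a randomized variant has overhead $O(d^\tau\log N)$, where $\tau$ is the vertex cover number of the multigraph. For binary atoms, the exponent $\tau$ is the best possible for Boolean tensor decompositions.

When the negated atoms have bounded arity, we prove matching lower bounds for every pattern of negation. The worst-case Boolean tensor rank is $Z^{\Omega(1)}$. Under the non-uniform Exponential Time Hypothesis, Boolean queries with an acyclic positive part and a pattern from a given class can be answered in polynomial time exactly when $Z$ is polynomially bounded on the class. Otherwise, no algorithm has overhead $Z^{o(1)}$ over polynomial time.

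## 1 Introduction

We study queries of the form

$$Q(\mathbf X_F)\leftarrow \mathsf{body}\wedge\bigwedge_{S\in\overline{\mathcal E}}\neg R_S(\mathbf X_S).\tag{1}$$

Here $\mathsf{body}$ is a conjunction of positive atoms that contains every variable, and $\overline{\mathcal E}$ is a nonempty multiset of sets of variable indices. A unary negated atom is only a filter, so we assume $|S|\ge2$. The *degree* of a relation is the largest number of its tuples that share a value in one column.

A *pattern* is the multiset $\overline{\mathcal E}$ together with an integer bound $d_S\geq 1$ on the degree of each $R_S$. The *negation multigraph* $G$ has vertex set $U=\bigcup_S S$. Each $S\in\overline{\mathcal E}$ contributes $d_S$ parallel edges between every two of its elements. We write

- $k=|U|$, and $m$ for the number of edges of $G$;
- $\tau$ for the size of a smallest vertex cover of $G$;
- $Z$ for the number of matchings of $G$, also known as its Hosoya index.

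The empty matching is counted, and parallel edges are distinct. Hence $m+1\le Z\le 2^m$.

The main theorem of Abo Khamis, Ngo, Olteanu and Suciu [1] answers (1), for constant degrees, in time

$$O\big(f(Q)\log N\,(N^{\mathsf{fhtw}_F}+|\mathsf{output}|)\big)\quad\text{and}\quad O\big(f(Q)\,(\mathrm{poly}(\log N)\,N^{\mathsf{subw}_F}+\log N\,|\mathsf{output}|)\big).$$

The widths are the fractional hypertree width and the submodular width of $\mathsf{body}$. Their algorithm begins by rewriting $Q$ as a disjunction, which has at least $2^{\sum_S d_S}$ members when the degree bounds are attained. They ask whether the query complexity can be lowered, and whether their bounds can be tied to a known graph parameter.

To see how much can be gained, let $W=E_1(X_1,X_2)\wedge\dots\wedge E_{k-1}(X_{k-1},X_k)$, and let all negated relations have degree $d$.

| Query | Disjuncts in [1] | $Z$ |
|---|---|---|
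| $Q_1\leftarrow W\wedge\neg T(X_1,X_k)$ | $\ge 2^{d}$ | $d+1$ |
| $Q_2\leftarrow W\wedge\bigwedge_{j>1}\neg T_j(X_1,X_j)$ | $\ge 2^{(k-1)d}$ | $(k-1)d+1$ |
| $Q_3\leftarrow W\wedge\bigwedge_{i<j}\neg T_{ij}(X_i,X_j)$ | $\ge 2^{k(k-1)d/2}$ | $(kd)^{\Theta(k)}$ |

### 1.1 Main Contribution

We show that a fixed power of $Z$ suffices.

**Theorem 1.1.** Let $Q$ have the form (1), with arbitrary arities and arbitrary degree bounds $d_S$. Consider a database of size $N$ that respects these bounds.

**(a)** Given an optimal $F$-connex tree decomposition of $\mathsf{body}$, the query can be answered deterministically in time
$$(Z\cdot|Q|)^{O(1)}\cdot\big(N^{\mathsf{fhtw}_F(\mathsf{body})}+|\mathsf{output}|\big).$$

**(b)** The query can be answered deterministically in time
$$Z^{O(1)}\cdot g(\mathsf{body})\cdot\big(N^{\mathsf{subw}_F(\mathsf{body})}\log N+|\mathsf{output}|\big),$$
where $g$ depends only on the positive part.

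**(c)** If $Q$ is fixed and all $d_S\le d$, a randomized algorithm answers it, with error probability at most $1/N$, in time
$$O\big(d^{\tau}\log N\cdot(N^{\mathsf{fhtw}_F(\mathsf{body})}+|\mathsf{output}|)\big).$$

The exponents written $O(1)$ are absolute constants.

For a fixed query, degree $N^{o(1)}$ therefore costs only a factor $N^{o(1)}$. The method of [1] needs degree $o(\log N)$ for the same conclusion.

For bounded arity, a power of $Z$ is also necessary, whatever the pattern. For a class $\mathcal C$ of patterns, let $\mathrm{Eval}(\mathcal C)$ be the problem of answering a Boolean query (1) whose body is acyclic and whose pattern lies in $\mathcal C$. The input consists of the query, the degree bounds in unary, and a database that respects them. Let $L$ be the input length. Section 2 states the two versions of the Exponential Time Hypothesis (ETH) that we use.

**Theorem 1.2.** Fix $r\geq2$, and consider negated atoms of arity at most $r$.

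**(a)** For every pattern there are relations respecting its degree bounds for which $\bigwedge_S\neg R_S$ has Boolean tensor rank at least $\lfloor\frac12 Z^{1/(2^{14}r^2)}\rfloor$. For every fixed $\overline{\mathcal E}$ of binary atoms, there are relations of degree at most $d$ for which the rank is $\Omega((d/\log d)^\tau)$.

**(b)** If $Z\le(2m)^{O(1)}$ on $\mathcal C$, then $\mathrm{Eval}(\mathcal C)$ is solvable in polynomial time. Otherwise, assuming the non-uniform ETH, for every $c$ there is an $\alpha>0$ such that $\mathrm{Eval}(\mathcal C)$ cannot be solved in time $O(Z^\alpha L^c)$.

**(c)** Assume the randomized ETH. For every $c$ there are $\alpha>0$ and $\tau_0$ with the following property. Every $\overline{\mathcal E}$ with $\tau\ge\tau_0$ is the negated part of some fixed Boolean query with an acyclic body that cannot be answered in time $O(d^{\alpha\tau}N^c)$, where $d$ bounds the degrees.

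These lower bounds are worst-case over the negated relations, and each atom may have its own relation. Particular relations can be easier. For example, a clique of disequalities on a path costs only $2^{O(k)}$ [5].

The two theorems rest on three contributions.

1. We select one variable in each negated atom, its *anchor*, so that a certain product of degrees is at most $Z^2$ (Section 4).
2. We turn any choice of anchors into two tensor decompositions of $\bigwedge_S\neg R_S$, one over the integers and one Boolean (Section 5). Neither splits the relations or adds variables. Section 6 uses them to answer the query.
3. We show that every pattern of bounded arity can simulate an equality test on $Z^{\Omega(1)}$ values. When $Z$ is superpolynomial in $m$, it can simulate any constant number of independent tests (Section 7). This is the main technical step.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. The size $N\geq2$ of a database is its number of entries, and the algorithms assume that its values lie in $[N]$. We use a unit-cost RAM whose words have at least $\log N$ bits and can hold an address. A table indexed by tuples is accessed in time linear in the length of the tuple, for instance through a trie of lazily initialized arrays.

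**Degree.** The paper [1] also uses a second notion of degree, the least number of degree-one relations into which a relation can be partitioned. That number is at least our degree, so our upper bounds apply to it. In the present paper, a *matching* is always a set of disjoint edges in a multigraph on the variables.

**Boolean tensor rank.** A *box* is a product $\prod_{v\in U}A_v$ of sets of values. The *Boolean tensor rank* of $\bigwedge_S\neg R_S$ over a given domain is the least number of boxes whose union is the set of satisfying tuples.

**Width parameters and algorithms.** A tree decomposition $(T,\chi)$ of $\mathsf{body}$ is *$F$-connex* if the bags of some connected subtree, possibly empty, have union $F$. The widths $\mathsf{fhtw}_F$ and $\mathsf{subw}_F$ are the fractional hypertree width [12] and the submodular width [17] restricted to such decompositions, as in [1]. Both are at least $1$. We only consider decompositions with $O(|Q|)$ nodes, which does not change either width. We use the widths through the following two results.

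**Theorem 2.1** ([12, 18]). Given a tree decomposition of $\mathsf{body}$ of fractional hypertree width $w$, one can compute in time $|Q|^{O(1)}N^w$ a relation $J_t$ over each bag $\chi(t)$ such that the join of the $J_t$ is the set of assignments satisfying $\mathsf{body}$.

**Theorem 2.2** ([2, 3]). For some function $g$, one can compute in time $g(\mathsf{body})\,N^{\mathsf{subw}_F}\log N$ at most $g(\mathsf{body})$ many $F$-connex tree decompositions, each with a relation over every bag. The union of their joins is the set of assignments satisfying $\mathsf{body}$.

Theorem 2.2 is the reduction of [2] to disjunctive datalog rules, with the rules evaluated by PANDAExpress [3].

**Hypotheses.** We measure a 3-CNF formula by its number $n$ of clauses, as is customary in view of the sparsification lemma [13].

- The *randomized ETH* says that, for some $\delta>0$, no bounded-error algorithm decides satisfiability in time $O(2^{\delta n})$.
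- The *non-uniform ETH* says that, for some $\delta>0$ and all sufficiently large $n$, deciding satisfiability requires circuits of size $2^{\delta n}$.

The second form lets us treat classes of patterns that are sparse or undecidable.

## 3 Example

All three constructions can be seen on the query
$$Q\leftarrow E_1(X_1,X_2)\wedge E_2(X_2,X_3)\wedge\neg T(X_1,X_3),$$
where $T$ has degree $d$. Here $Z=d+1$.

**A decomposition over the integers.** For a value $a$, expand
$$p(a;Y)=\prod_{(a,t)\in T}(Y-t)^2=\sum_{j=0}^{2d}c_j(a)Y^j.$$
The number $p(x_1;x_3)$ is zero if $(x_1,x_3)\in T$ and positive otherwise. So $Q$ holds exactly when
$$\sum_{j=0}^{2d}\sum_{x_2}\Big(\sum_{x_1:E_1(x_1,x_2)}c_j(x_1)\Big)\Big(\sum_{x_3:E_2(x_2,x_3)}x_3^{\,j}\Big)>0.$$
This can be checked in time $d^{O(1)}N$.

**A Boolean decomposition.** Put each value into $A_3$ with probability $1/(d+1)$. Let $A_1$ consist of the values with no $T$-neighbor in $A_3$. The box $A_1\times A_3$ avoids $T$, and it contains any given pair outside $T$ with probability at least $1/(e(d+1))$. Hence $O(d\log N)$ boxes cover $\neg T$.

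**An equality test.** The relation $T=\{(i,j)\in[d+1]^2:i\ne j\}$ has degree $d$, and $\neg T$ is equality on $Z$ values. A negated atom can thus close a cycle in an acyclic body. Section 7 obtains equality tests from arbitrary patterns, in which many atoms of small degree must cooperate.

## 4 Anchoring the negated atoms

**Definition 4.1.** An *anchoring* selects an element $o(S)\in S$ for every $S\in\overline{\mathcal E}$. The *load* of $v\in U$ and the *cost* of the anchoring are
$$D_v=\sum_{S\ni v,\ o(S)\ne v}d_S,\qquad \Lambda=\prod_{v\in U}(1+D_v).$$

**Proposition 4.2.** Every pattern has an anchoring with $\Lambda\le Z^2$. It can be found in time $Z\cdot m^{O(1)}$.

*Proof.* Write $Z(H)$ for the number of matchings of a loopless multigraph $H$. We claim that the vertices of $H$ can be ordered so that
$$\prod_v(1+\deg^+(v))\le Z(H)^2,$$
where $\deg^+(v)$ counts the edges from $v$ to later vertices.

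This is clear if $H$ has no edges. Otherwise, let $v$ have maximum degree $\Delta$, and choose a neighbor $u$ of $v$ that minimizes $Z(H-v-u)$. Classifying matchings by their edge at $v$ gives
$$Z(H)=Z(H-v)+\sum_{\text{edges }vu'}Z(H-v-u')\ \ge\ (1+\Delta)\,Z(H-v-u).$$
Put $v$ and $u$ first, and order $H-v-u$ by induction. The first two vertices contribute at most $(1+\Delta)^2$ to the product. This proves the claim.

Apply the claim to $G$, and anchor each $S$ at its last vertex. Every $S$ counted in $D_v$ contributes $d_S$ edges from $v$ to the later vertex $o(S)$. So $D_v\le\deg^+(v)$.

The procedure evaluates $Z(H)$ for at most $k^2\le 4m^2$ subgraphs. The recursion $Z(H)=Z(H-e)+Z(H-u-v)$, for an edge $e=uv$, does so with $Z(H)\le Z$ leaves. ∎

## 5 Tensor decompositions

Fix an anchoring. Call $\mathbf x\in[N]^U$ *admissible* if $\mathbf x_S\notin R_S$ for all $S\in\overline{\mathcal E}$. The first decomposition describes a nonnegative function whose support is the set of admissible tuples. Its rank does not depend on $N$.

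**Lemma 5.1.** There are a set $\Gamma$ with $|\Gamma|\le\Lambda^2$ and functions $\psi_v:[N]\to\mathbb Z^\Gamma$, for $v\in U$, such that
$$\Phi(\mathbf x)=\sum_{\mathbf z\in\Gamma}\ \prod_{v\in U}\psi_v(x_v)[\mathbf z]$$
is positive if $\mathbf x$ is admissible and zero otherwise. All entries have $O(m\log(mN))$ bits, and the functions can be tabulated in time $(\Lambda m)^{O(1)}N$.

*Proof.* For $S\in\overline{\mathcal E}$ and $a\in[N]$, define a polynomial in $\mathbf Y=(Y_v)_{v\in U}$ by
$$p_S(a;\mathbf Y)=\prod_{\mathbf t\in R_S:\ t_{o(S)}=a}\ \ \sum_{v\in S\setminus\{o(S)\}}(Y_v-t_v)^2 .$$
The number $p_S(x_{o(S)};\mathbf x)$ is zero if $\mathbf x_S\in R_S$ and positive otherwise. The product has at most $d_S$ factors. Hence, for fixed $\mathbf x$, the polynomial
$$P_{\mathbf x}(\mathbf Y)=\prod_S p_S(x_{o(S)};\mathbf Y)$$
has degree at most $2D_v$ in $Y_v$.

We interpolate it on the grid $\Gamma=\prod_v\{0,\dots,2D_v\}$, which has at most $\Lambda^2$ points. The polynomials
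$$\ell_{v,j}(Y)=(-1)^j\binom{2D_v}{j}\prod_{0\le i\le 2D_v,\ i\ne j}(Y-i)$$
are the Lagrange basis on $\{0,\dots,2D_v\}$, multiplied by $(2D_v)!$. Therefore
$$\Big(\prod_v(2D_v)!\Big)P_{\mathbf x}(\mathbf Y)=\sum_{\mathbf z\in\Gamma}P_{\mathbf x}(\mathbf z)\prod_v\ell_{v,z_v}(Y_v).\tag{2}$$
Define
$$\psi_v(a)[\mathbf z]=\ell_{v,z_v}(a)\prod_{S:\ o(S)=v}p_S(a;\mathbf z).$$
Substituting $\mathbf Y=\mathbf x$ in (2) gives $\Phi(\mathbf x)=P_{\mathbf x}(\mathbf x)\prod_v(2D_v)!$, which has the required sign.

Finally, $D_v\le\sum_S d_S\le m$. So each entry is a binomial coefficient of size at most $4^m$ times $O(m)$ integers of absolute value $(mN)^{O(1)}$. This gives the bounds on size and time. ∎

The second decomposition is Boolean.

**Lemma 5.2.** Let $\lambda=\prod_{v:\,D_v>0}e(1+D_v)$. In time $O(mN)$ one can sample a box that contains only admissible tuples, and that contains each admissible tuple with probability at least $1/\lambda$. Consequently, $\lceil\lambda(k+1)\ln N\rceil$ independent samples cover all admissible tuples with probability at least $1-1/N$.

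*Proof.* Put each value into a set $A_v$ with probability $1/(1+D_v)$, independently for all values and all $v$. Obtain $A'_u$ from $A_u$ as follows. For every $S$ anchored at $u$, and every $\mathbf t\in R_S$ with $t_v\in A_v$ for all $v\in S\setminus\{u\}$, remove $t_u$. Return $\prod_uA'_u$.

If $\mathbf x\in\prod_uA_u$ and $\mathbf x_S\in R_S$, then $x_{o(S)}$ is removed. So the returned box contains only admissible tuples.

Now let $\mathbf x$ be admissible, and put
$$C_v=\{t_v:\ S\ni v,\ o(S)\ne v,\ \mathbf t\in R_S,\ t_{o(S)}=x_{o(S)}\}\setminus\{x_v\}.$$
Then $|C_v|\le D_v$. With probability at least $1/\lambda$, we have $x_v\in A_v$ and $A_v\cap C_v=\emptyset$ for every $v$.

Suppose that this event occurs and that some $\mathbf t\in R_S$ removes $x_{o(S)}$. Since $\mathbf t\ne\mathbf x_S$, there is a $v\in S\setminus\{o(S)\}$ with $t_v\ne x_v$. Then $t_v\in A_v\cap C_v$, a contradiction. So $\mathbf x$ lies in the box. The last assertion is a union bound over at most $N^k$ tuples. ∎

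## 6 How to use the decompositions

Summing $\Phi$ over the body decides a Boolean query. With free variables, we must also avoid spending time on partial answers whose sum is zero.

**Proposition 6.1.** Let $(T,\chi)$ be an $F$-connex tree decomposition of $\mathsf{body}$. For each node $t$, let $J_t$ be a relation over $\chi(t)$ with at most $M$ tuples, where $M\geq N$. Given an anchoring of cost $\Lambda$, the answers to
$$Q'(\mathbf X_F)\leftarrow\bigwedge_t J_t\wedge\bigwedge_S\neg R_S$$
can be enumerated without repetition with delay $f$, after preprocessing time $fM$, where $f=(\Lambda m|Q|)^{O(1)}$.

*Proof.* Attach a new root $t_0$ to a node of the subtree whose bags have union $F$. Its bag is empty, and its relation holds the empty tuple. Let $t_0,\dots,t_h$ list the root and that subtree in preorder. If $F=\emptyset$, attach the root anywhere and put $h=0$. Assign each $v\in U$ to the highest node whose bag contains it.

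*Bottom-up pass.* For a child $t'$ of $t$ and $\mathbf b\in J_t$, let $\mathrm{list}_{t'}(\mathbf b)$ contain the tuples of $J_{t'}$ that agree with $\mathbf b$ on the shared variables. Distinct lists at $t'$ are disjoint, and each is stored once. With $\odot$ denoting the coordinatewise product in $\mathbb Z^\Gamma$, compute
$$\mathrm{val}_t(\mathbf b)=\bigodot_{v\text{ assigned to }t}\psi_v(b_v)\ \odot\bigodot_{t'\text{ child of }t}\mathrm{sum}_{t'}(\mathbf b),\qquad \mathrm{sum}_{t'}(\mathbf b)=\sum_{\mathbf b'\in\mathrm{list}_{t'}(\mathbf b)}\mathrm{val}_{t'}(\mathbf b').$$

A *prefix* is a consistent choice of tuples $\mathbf b_0\in J_{t_0},\dots,\mathbf b_i\in J_{t_i}$. Its *mass* is the sum of $\Phi(\mathbf x_U)$ over the tuples $\mathbf x$ in the join of all $J_t$ that extend it. By Lemma 5.1, the mass is nonzero exactly when the prefix extends to an answer. The prefixes with $i=h$ and nonzero mass correspond bijectively to the answers.

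Fix a prefix that ends at $t_{i-1}$, and let $\mathbf b$ range over the list it selects at $t_i$. By distributivity and the running intersection property, the extended prefix has mass
$$\langle\mathbf u,\mathrm{val}_{t_i}(\mathbf b)\rangle .$$
Here $\mathbf u$ is the coordinatewise product of two kinds of vectors, both evaluated at the prefix. They are the $\psi_v$ for $v$ assigned to $t_0,\dots,t_{i-1}$, and the $\mathrm{sum}_{t'}$ for children $t'\notin\{t_0,\dots,t_i\}$ of these nodes. The vector $\mathbf u$ does not depend on $\mathbf b$.

*Skipping zeros.* Let $\mathbf v_1,\dots,\mathbf v_n$ be the $\mathrm{val}$ vectors of one list. Define
$$\mathrm{piv}(i)=\{j\ge i:\ \mathbf v_j\notin\mathrm{span}_{\mathbb Q}(\mathbf v_i,\dots,\mathbf v_{j-1})\}.$$
This set has at most $|\Gamma|$ elements. For every $\mathbf u$, it contains the first $j\ge i$ with $\langle\mathbf u,\mathbf v_j\rangle\ne0$, if such a $j$ exists.

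We compute these sets from right to left. We have $\mathrm{piv}(i)\subseteq\{i\}\cup\mathrm{piv}(i+1)$. Moreover, for $j>i$, the span in the definition is generated by $\mathbf v_i$ and the $\mathbf v_l$ with $l\in\mathrm{piv}(i+1)$ and $l<j$. So $\mathrm{piv}(i)$ is obtained by Gaussian elimination on at most $|\Gamma|+1$ vectors.

*Enumeration.* Search the prefixes of nonzero mass depth-first. Finding the next extension, or learning that there is none, takes at most $|\Gamma|$ inner products. Every visited prefix leads to an answer.

It remains to bound the size of the numbers. Each entry of a $\mathrm{val}$ vector is a sum of at most $N^{|Q|}$ products of at most $k$ entries from Lemma 5.1. In fraction-free Gaussian elimination, every stored entry is a minor of the input matrix. Thus all numbers have $(\Lambda m|Q|)^{O(1)}\log N$ bits, and each arithmetic operation takes time $(\Lambda m|Q|)^{O(1)}$. ∎

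*Proof of Theorem 1.1.* Take the anchoring of Proposition 4.2. Since $\Lambda\le Z^2$ and $m<Z$, Proposition 6.1 applies with $f=(Z|Q|)^{O(1)}$.

For (a), apply it to the relations of Theorem 2.1.

For (b), apply it to each decomposition of Theorem 2.2, and discard repeated answers using a table. Each run produces a subset of the output. Also $|Q|\le|\mathsf{body}|+O(m)$, so the powers of $|Q|$ are absorbed into the other factors.

For (c), take a smallest vertex cover of $G$. Each $S$ has at most one element outside it. Anchor $S$ at that element if it exists, and arbitrarily otherwise. Only vertices of the cover then have positive load, so
$$\lambda\le\big(e(1+d\,|\overline{\mathcal E}|)\big)^\tau=O(d^\tau).$$
Sample $O(d^\tau\log N)$ boxes by Lemma 5.2. For each box, restrict the relations of Theorem 2.1 to it. Evaluate the resulting free-connex acyclic query in time linear in its input and output [6, 21], and return the union of the results. ∎

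**Remark 6.2.** If all $d_S\le d$, every anchoring has $\Lambda\le(1+d)^{\sum_S|S|}$, because $1+jd\le(1+d)^j$. For constant degree, the overhead of Proposition 6.1 is therefore $2^{O(|Q|)}$ for all arities.

## 7 Lower bounds

We first give each variable a domain size such that random constraints are weak at every single variable, yet have total strength $\Omega(\log Z)$. We then show that such constraints implement equality.

### 7.1 From matchings to domain sizes

Given integers $q_v$, the *weight* of an edge $e=uv$ is $\pi_e=1/(q_uq_v)$. Let $\pi(v)$ be the total weight of the edges at $v$, and let $\pi(H)$ be the total weight of a subgraph $H$.

**Lemma 7.1.** In time $m^{O(1)}$ one can compute powers of two $q_v\in[16,16m]$ such that
$$\pi(v)\le\tfrac14\log q_v\ \text{ for all }v,\qquad \pi(G)\ge2^{-10}\log Z.$$

*Proof.* For nonnegative integers $(t_v)_{v\in U}$, put $w_e=2^{-t_u-t_v}$ for $e=uv$, and let $w(v)=\sum_{e\ni v}w_e$. Consider the potential
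$$\Psi=\sum_e w_e+\sum_v\frac{t_v(t_v+1)}2 .$$
Raising $t_v$ by one changes $\Psi$ by $t_v+1-w(v)/2$. Lowering a positive $t_v$ by one changes it by $w(v)-t_v$. Start with all $t_v=0$, where $\Psi=m$, and make such moves as long as one strictly decreases $\Psi$.

A raise requires $2<w(v)\le m2^{-t_v}$, so $2^{t_v}\le m$ holds throughout. Hence $\Psi$ is always a nonnegative multiple of $4^{-\lfloor\log m\rfloor}$, and there are at most $m^3$ moves. At the end,
$$t_v\le w(v)\le2(t_v+1)\quad\text{for all }v.\tag{3}$$

Let $\omega=\sum_e w_e$. By (3), $\sum_vt_v\le2\omega$. A matching uses each vertex at most once, so the product of its $w_e$ is at least $2^{-\sum_vt_v}\ge4^{-\omega}$. Summing over all matchings gives
$$Z\cdot4^{-\omega}\le\prod_e(1+w_e)\le \exp(\omega).$$
Thus $\log Z\le4\omega$. Set $q_v=2^{t_v+4}$. Then $\pi_e=w_e/256$, so $\pi(G)\geq 2^{-10}\log Z$. By (3), $\pi(v)\le(t_v+1)/128\le\frac14\log q_v$. ∎

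These weights remain fixed for the rest of the paper. Note that $\pi(v)\le\log(2m)$.

### 7.2 Equality gadgets

**Definition 7.2.** Let $H$ be a bipartite subgraph of $G$ with sides $A$ and $B$. A *labeling* gives each edge $e=ab$ a pair $(\alpha_e,\beta_e)\in[q_a]\times[q_b]$. Tuples $\mathbf x=(x_a)_{a\in A}$ and $\mathbf y=(y_b)_{b\in B}$ *clash* if some edge $ab$ has label $(x_a,y_b)$.

An *equality gadget of order $K$* is a labeling together with tuples $\mathbf x^1,\dots,\mathbf x^K$ and $\mathbf y^1,\dots,\mathbf y^K$, such that $\mathbf x^i$ and $\mathbf y^j$ clash if and only if $i\ne j$.

**Lemma 7.3.** If $1\le K\le\frac12e^{\pi(H)/4}$, then $H$ has an equality gadget of order $K$ with values in $\{0,\dots,16m\}$. It can be found in expected time $K^2m^{O(1)}$.

We need subgraphs whose labels can be realized by the negated atoms. For disjoint sets $A,B\subseteq U$, call $S$ *crossing* if $|S\cap A|=|S\cap B|=1$. Let $H(A,B)$ consist of the $d_S$ edges that each crossing $S$ contributes between these two vertices.

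**Lemma 7.4.** Suppose that the pattern has arity at most $r$. The following can be computed in time $m^{O(1)}$.

**(a)** Disjoint sets $A,B$ for which $H=H(A,B)$ has $\pi(H)\ge\log Z/(2^{12}r^2)$.

**(b)** For any $s\geq1$ with $\pi(H)\ge4s^2\log(2m)$, a family of $s$ vertex-disjoint subgraphs of $H$, each of weight at least $\pi(H)/(4s^2)$.

Both lemmas are proved in Appendix A.

**From labels to relations.** Suppose that some edges of $H(A,B)$ are labeled. For each labeled edge $e=ab$ contributed by $S$, insert into $R_S$ the tuple with $\alpha_e$ at $a$, with $\beta_e$ at $b$, and with $0$ elsewhere. Insert nothing else. Then $|R_S|\le d_S$, so the degree bounds hold. An assignment that is $0$ outside $A\cup B$ violates a negated atom exactly when it clashes on a labeled edge.

*Proof of Theorem 1.2(a).* Take $H$ from Lemma 7.4(a), and let $K=\lfloor\frac12Z^{1/(2^{14}r^2)}\rfloor$. We may assume $K\ge1$. Lemma 7.3 gives a gadget of order $K$, which we turn into relations. The $K$ tuples $(\mathbf x^i,\mathbf y^i,\mathbf 0)$ satisfy all negated atoms. A box containing two of them also contains some $(\mathbf x^i,\mathbf y^j,\mathbf 0)$ with $i\ne j$, which violates an atom. So the rank is at least $K$.

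For the second assertion, let $h=|\overline{\mathcal E}|$ and use the domain $[d]$, so that all degrees are at most $d$. Put each pair into each $R_S$ independently with probability $1/(4h)$. By Markov's inequality, with probability at least $1/2$, at least half of $[d]^U$ satisfies the conjunction.

Let $\ell=\lceil12h\ln d\rceil$. The probability that some $R_S$ is disjoint from some $\ell\times\ell$ box is at most
$$h\,d^{2\ell}e^{-\ell^2/(4h)}\le h\,d^{-\ell}.$$
For large $d$ this is below $1/2$, and $\ell\le d$. Fix relations for which at least half of the tuples satisfy the conjunction and no such box exists.

In a nonempty box of satisfying tuples, the variables whose side has fewer than $\ell$ values form a vertex cover. The box therefore has at most $\ell^\tau d^{k-\tau}$ tuples, and the rank is at least $\frac12(d/\ell)^\tau$. ∎

### 7.3 Lower bounds for arbitrary algorithms

The following reduction is unconditional.

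**Theorem 7.5.** For every $r\ge2$ and $0<\varepsilon\le1$ there are a $\gamma>0$ and a randomized algorithm with the following behavior. Its input is a pattern of arity at most $r$ and a 3-CNF formula with $n$ clauses, where
$$\gamma^{-1}\log(2m)\le n\le\gamma\log Z.\tag{4}$$
In expected time $O(2^{\varepsilon n})$, it outputs a Boolean query with this pattern and an acyclic body, and a database that respects the degree bounds. The output has length $O(2^{\varepsilon n})$, and the query holds if and only if the formula is satisfiable.

Randomness is used only to build gadgets, which depend on the pattern and on $n$ but not on the formula. For fixed $\overline{\mathcal E}$, only finitely many bodies occur.

*Proof.* Put $h=\lceil12/\varepsilon\rceil$, $s=\binom h2$ and $K=8^{\lceil n/h\rceil}$. Let $\gamma\le2^{-18}r^{-2}s^{-2}$. By (4), the graph $H$ of Lemma 7.4(a) satisfies
$$\frac{\pi(H)}{4s^2}\ge16\gamma\log Z\ge16n\ge\log(2m).$$
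Lemma 7.4(b) gives vertex-disjoint subgraphs $H_{ij}$, for $1\le i<j\le h$, each of weight at least $16n$. Let $A_{ij}\subseteq A$ and $B_{ij}\subseteq B$ be their sides. Since $K\le8^n\le\frac12e^{4n}$, each $H_{ij}$ has an equality gadget of order $K$. Build the relations $R_S$ from the labels of these gadgets.

Divide the clauses into $h$ groups of at most $\lceil n/h\rceil$ clauses. Let $V_i$ be the set of propositional variables in group $i$. Let $\Sigma_i$ be the set of assignments to $V_i$ that satisfy the group, so $|\Sigma_i|\le K$. For $i<j$, number the assignments to $V_i\cap V_j$ by distinct elements of $[K]$. Write $\nu_{ij}(\sigma)$ for the number of the restriction of $\sigma$ to $V_i\cap V_j$.

The body has fresh variables $Y_1,\dots,Y_h$ and one atom for each element of $U$. Below, $\mathbf x^\nu$ and $\mathbf y^\nu$ are the tuples of the gadget on $H_{ij}$.

- For $a\in A_{ij}$, the atom is $P_a(Y_i,X_a)$, with $P_a=\{(\sigma,x_a^{\nu_{ij}(\sigma)}):\sigma\in\Sigma_i\}$.
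- For $b\in B_{ij}$, the atom is $P_b(Y_j,X_b)$, with $P_b=\{(\sigma,y_b^{\nu_{ij}(\sigma)}):\sigma\in\Sigma_j\}$.
- For every other $v\in U$, the atom is $P_v(X_v)$, with $P_v=\{0\}$.

The body is a forest of stars, and for fixed $U$ there are at most $(h+1)^k$ such bodies. Every $Y_i$ occurs in it, because every $H_{ij}$ has an edge.

The satisfying assignments of the body thus correspond to the choices $(\sigma_1,\dots,\sigma_h)\in\prod_i\Sigma_i$. Such a choice satisfies the negated atoms exactly when $\nu_{ij}(\sigma_i)=\nu_{ij}(\sigma_j)$ for all $i<j$. This says that the $\sigma_i$ combine into one satisfying assignment of the formula.

The expected time and the output length are at most $K^2(mn)^{O(1)}$. We have $K^2\le64\cdot2^{\varepsilon n/2}$ and $m\le2^{\gamma n}$. So both are $O(2^{\varepsilon n})$ once $\gamma$ is small enough. ∎

*Proof of Theorem 1.2(b).* A join tree of an acyclic body can be found in polynomial time, and $m\le L^{O(1)}$. The first assertion therefore follows from Theorem 1.1(a).

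Otherwise, $\log Z/\log(2m)$ is unbounded on $\mathcal C$. Fix $c\geq1$ and a small $\varepsilon$. Take $\gamma$ from Theorem 7.5, and put $\alpha=\varepsilon\gamma$. There are patterns in $\mathcal C$ for which $n=\lfloor\gamma\log Z\rfloor$ is arbitrarily large and satisfies (4). For each such $n$, fix one pattern and its gadgets as advice.

We have $Z^\alpha\le2^{\varepsilon(n+1)}$. An $O(Z^\alpha L^c)$ algorithm would thus decide formulas with $n$ clauses in time $O(2^{(c+1)\varepsilon n})$, given the advice. This yields circuits of size $2^{O((c+1)\varepsilon n)}$ for infinitely many $n$, with an absolute constant in the exponent. For small $\varepsilon$, that contradicts the non-uniform ETH. ∎

*Proof of Theorem 1.2(c).* Fix $c\geq1$ and a small $\varepsilon$, and take $\gamma$ from Theorem 7.5. Put $\tau_0=4/\gamma^2$ and $\alpha=\varepsilon\gamma/2$. Fix $\overline{\mathcal E}$ with $\tau\ge\tau_0$. Given a formula with $n$ clauses, set every degree bound to
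$$d=2^{\lceil2n/(\gamma\tau)\rceil}.$$

A maximal matching of $G$ has at least $\tau/2$ edges, and each belongs to a set of at least $d$ parallel edges. So $Z\ge d^{\tau/2}$, which gives $n\le\gamma\log Z$. Also $m=O(d)$, so $\log(2m)\le\gamma n/2+O(1)$. Hence (4) holds for large $n$.

The reduction produces one of finitely many queries, and $d^{\alpha\tau}=O(2^{\varepsilon n})$. If each of these queries had an $O(d^{\alpha\tau}N^c)$ algorithm, satisfiability could be decided in expected time $O(2^{(c+1)\varepsilon n})$. For small $\varepsilon$, that contradicts the randomized ETH. ∎

## 8 Related Work

**Queries with disequalities.** Papadimitriou and Yannakakis [19] used color-coding [5] to answer acyclic queries with disequalities on $k$ variables, with overhead $2^{O(k\log k)}$. Bagan, Durand and Grandjean [6] obtained linear preprocessing and constant delay for free-connex acyclic queries with disequalities. For constant degrees, their result combined with the rewriting of [1] already avoids the logarithm that comes from color-coding. The gain in Theorem 1.1 is in the dependence on the pattern.

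Koutris, Milo, Roy and Suciu [15] keep representative subrelations whose size is a factorial times a product of degrees. They also give conditions on the *body* under which combined complexity is polynomial for all sets of disequalities. Theorem 1.2(b) classifies the *patterns* and lets the acyclic body vary.

**Algebraic decompositions.** The closest precedent for Lemma 5.1 is due to Jansen and Nederlof [14]. For disequalities across a cut, they observe that the graph polynomial has the correct support and has rank at most $\prod_v(1+\deg v)$, taken over one side. They then prune partial solutions by Gaussian elimination. Lemma 5.1 extends this idea to input relations of any arity and degree. Squaring to prevent cancellation appears in the extensor-coding of Brand, Dell and Husfeldt [7].

**Random covers.** The sampling in Lemma 5.2 is a version for several atoms of a familiar argument. Earlier forms include Alon's clique covers of complements of bounded-degree graphs [4], random separation [8], and independence covering families [16].

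**Unrestricted negation.** Without degree bounds, Zhao, Fan, Ouyang and Koutris [22] characterize linear-time evaluation through signed acyclicity, under fine-grained hypotheses. Capelli, Carmeli, Irwin and Salvati [9] and Frisk and Koutris [11] give algorithms governed by a signed width, which can exceed the width of the body. The sets $\mathrm{piv}(i)$ in Proposition 6.1 serve the same purpose as the skip links of [11, 22].

**Lower bounds.** Grouping a formula into a few large blocks is a standard device in ETH reductions [10]. Induced matchings in a compatibility relation, which is what our gadgets are, also underlie the lower bounds of Piecyk and Rzążewski [20] for list homomorphisms. There the relation is fixed and the reduction chooses the constraint graph. Here the graph is prescribed and the reduction chooses the relations. To our knowledge, the characterization by $Z$ and the lower bound for every pattern are new.

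## 9 Concluding remarks

For bounded arity, the number of matchings determines the worst-case Boolean tensor rank of a pattern, up to a polynomial and a factor $\log N$. Under the non-uniform ETH, it also determines the query complexity up to a polynomial.

Three questions remain open.

- The constants in the exponents of $Z$ are far apart, and we have not tried to optimize them.
- For a fixed query, our deterministic overhead is $d^{O(\tau)}$. We reach the exponent $\tau$ itself only with randomization.
- The lower bounds weaken as the arity grows, and $Z$ is not the right parameter for unbounded arity. A single atom of arity $k$ and degree one has $Z=2^{\Theta(k\log k)}$ but $\Lambda=2^{k-1}$. We do not know what should replace it.

## A Missing Proofs

### A.1 Lemma 7.3

In this proof, $\pi(v)$ counts only edges of $H$. Lemma 7.1 still gives
$$e^{\pi(v)}\le4^{\pi(v)}\le\sqrt{q_v}.\tag{5}$$

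Choose all labels independently and uniformly. For $\mathbf y\in\prod_{b\in B}[q_b]$, say that $\mathbf y$ *kills* the value $\alpha\in[q_a]$ at $a$ if some edge $ab$ has label $(\alpha,y_b)$. Let $x_a(\mathbf y)$ be the least value in $[q_a]$ that is not killed, or $0$ if all are killed. Then $\mathbf x(\mathbf y)$ never clashes with $\mathbf y$.

We show that, for independent uniform $\mathbf y$ and $\mathbf y'$,
$$\Pr[\mathbf x(\mathbf y)\text{ does not clash with }\mathbf y']\le e^{-\pi(H)/2}.\tag{6}$$
This implies the lemma. Choose $\mathbf y^1,\dots,\mathbf y^K$ independently and uniformly, and put $\mathbf x^i=\mathbf x(\mathbf y^i)$. By (6), the result fails to be a gadget with probability at most $K^2e^{-\pi(H)/2}\le1/4$. We check all pairs and repeat if necessary.

To prove (6), first fix $\mathbf y$ and $\mathbf y'$, and write $x_a=x_a(\mathbf y)$. Let $\mathcal N_a$ be the event that no edge $ab$ has label $(x_a,y'_b)$. It depends only on the labels of the edges at $a$, so these events are independent. Let $\mu_a$ be the total weight of the edges $ab$ with $y_b\ne y'_b$.

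**Claim 1.** $\Pr[\mathcal N_a\text{ and }x_a\ne0]\le e^{-\mu_a}$.

Reveal $\beta_e$ for all edges $e=ab$ at $a$, and reveal $\alpha_e$ for those with $\beta_e=y_b$. This determines $x_a$. Let $\xi$ be the number of edges at $a$ with $\beta_e=y'_b\ne y_b$. Their values $\alpha_e$ are still independent and uniform. So, if $x_a\ne0$, the conditional probability of $\mathcal N_a$ is at most $(1-1/q_a)^\xi$.

Each edge $ab$ with $y_b\ne y_b'$ is counted in $\xi$ independently with probability $1/q_b$. Hence
$$\mathbb E\big[(1-1/q_a)^\xi\big]=\prod_{e=ab:\ y_b\ne y_b'}(1-\pi_e)\le e^{-\mu_a}.$$

**Claim 2.** $\Pr[x_a=0]\le\frac18\pi(a)e^{-\pi(a)}$.

Write $q=q_a$. View each edge $e=ab$ as a ball. It falls into bin $\alpha_e\in[q]$ if $\beta_e=y_b$, and into a spare bin otherwise. Then $x_a=0$ exactly when all bins in $[q]$ are occupied. Each of them is occupied with probability
$$\kappa=1-\prod_{e\ni a}(1-\pi_e).$$

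All are occupied with probability at most $\kappa^q$. To see this, note that conditioning on bin $j$ being empty amounts to rethrowing its balls until they land elsewhere. This can only help bins $1,\dots,j-1$ to be occupied. Conditioning on bin $j$ being occupied therefore cannot increase the probability of that event, and the bound follows by induction on $j$.

Clearly $\kappa\le\pi(a)$. Since $1-z\ge4^{-z}$ on $[0,\frac12]$, inequality (5) also gives $\kappa\le1-q^{-1/2}$. Thus
$$\Pr[x_a=0]\le\pi(a)\,e^{-(q-1)/\sqrt q}\le\frac{\pi(a)}{8\sqrt q}\le\tfrac18\pi(a)e^{-\pi(a)}.$$
The middle inequality holds because $\sqrt q\,e^{-(q-1)/\sqrt q}$ is decreasing for $q\geq16$, and $4e^{-15/4}<1/8$. This proves Claim 2.

Since $\mu_a\le\pi(a)$, the two claims give $\Pr[\mathcal N_a]\le e^{-\mu_a}(1+\pi(a)/8)$. For fixed $\mathbf y$ and $\mathbf y'$, the probability of no clash is therefore at most
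$$e^{\pi(H)/8}\exp\Big(-\sum_a\mu_a\Big)=e^{\pi(H)/8}\prod_{b:\ y_b\ne y'_b}e^{-\pi(b)}.$$

Now average over $\mathbf y$ and $\mathbf y'$. The factors for different $b$ are independent. The factor for $b$ has expectation
$$e^{-\pi(b)}\Big(1+\frac{e^{\pi(b)}-1}{q_b}\Big)\le e^{-\pi(b)}\Big(1+\frac{\pi(b)}{\sqrt{q_b}}\Big)\le e^{-3\pi(b)/4}.$$
Here we used $e^z-1\le ze^z$, inequality (5), and $q_b\ge16$. The overall probability is at most $e^{-5\pi(H)/8}$, which proves (6). ∎

### A.2 Lemma 7.4

**(a)** Independently put each vertex into $A$ with probability $1/r$, into $B$ with probability $1/r$, and into neither otherwise. An edge contributed by $S$ lies in $H(A,B)$ with probability
$$\frac2{r^2}\Big(1-\frac2r\Big)^{|S|-2}\ge\frac{2}{e^2r^2}\ge\frac1{4r^2},$$
where the power is $1$ if $|S|=2$. By Lemma 7.1, the expected weight of $H(A,B)$ is at least $\log Z/(2^{12}r^2)$. The method of conditional expectations finds sets that attain this bound in polynomial time.

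**(b)** Put $\Pi=\pi(H)$ and $\mu=\Pi/(4s^2)$. Every vertex has weight at most $\log(2m)\le\mu$ in $H$.

Form disjoint sets $A_1,\dots,A_s\subseteq A$ one after another. Add vertices to the current set until its incident edges have weight at least $\Pi/(2s)$. Each set takes weight at most $\Pi/(2s)+\mu\le\Pi/s$, so all $s$ sets can be completed.

Distribute $B$ in turns $1,2,\dots,s,1,2,\dots$. At turn $j$, add to $B_j$ a remaining vertex whose edges to $A_j$ have the largest total weight.

Fix $j$, and measure each vertex of $B$ by the weight of its edges to $A_j$. The vertices taken before the first turn of $j$ have total measure at most $s\mu$. Each vertex taken by $j$ has measure at least that of each of the next $s-1$ vertices taken. Hence the edges of $H$ between $A_j$ and $B_j$ have weight at least
$$\frac1s\Big(\frac{\Pi}{2s}-s\mu\Big)=\frac{\Pi}{4s^2}.$$
The subgraphs of $H$ induced by the sets $A_j\cup B_j$ are as required. ∎
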